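\documentclass[11pt]{article}
\usepackage{amsmath, amssymb, amsthm, geometry, indentfirst, hyperref}

\newtheorem{theorem}{Theorem}[section]
\numberwithin{equation}{section}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\dg}{\operatorname{dg}}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\Sine}{\mathrm{Sine}_1}
\newcommand{\norm}[1]{\|#1\|}

\title{GOE Bulk Statistics for Dense Graphs Grown from Any Seed by a Slowly Varying Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

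\section*{Abstract}
Many network models grow one vertex at a time, by a rule that looks at the graph built so far. We study the adjacency eigenvalues of dense graphs of this kind on the scale of their spacing. We start from an arbitrary graph and add a number of vertices proportional to the final size $n$. Each arrival chooses its neighbors independently, or by order $n$ draws with or without replacement. The attachment weights may be any functions of the history, provided that they are bounded above and below and change by $O((k/n)^\alpha)$ over $k$ arrivals. We prove that if $\alpha>1/2$, then at every energy where the added vertices carry positive spectral density, the rescaled eigenvalues converge to the bulk process of the Gaussian orthogonal ensemble. No limiting kernel or limiting spectral distribution is assumed. For every $\alpha<1/2$ we give a rule for which the conclusion fails.

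\tableofcontents

\section{Introduction}
\subsection{Background and related work}

The spectrum of a large random graph can be examined on two scales. The global distribution of the eigenvalues depends on the model. The spacings in the bulk are expected not to, and to follow the Gaussian orthogonal ensemble (GOE). For the preferential attachment graphs of Barab\'asi and Albert (B--A) \cite{BA}, the global distribution was explored numerically in \cite{Farkas}, and GOE spacings were observed numerically in \cite{BJ}.

Miller and Rysmakhanov \cite{MR} found the global law of the dense B--A multigraph, in which each arrival brings $m=cn$ edges. They compute its limiting kernel and couple it to a matrix of independent Poisson variables, whose spectrum is given by a quadratic vector equation \cite{AEK,Zhu}. The coupling changes order $n^{3/2}$ entries, so it does not control single spacings. The kernel is also particular to one rule and one initial graph.

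GOE statistics are known for Erd\H{o}s--R\'enyi graphs \cite{EKYY2}, random regular graphs \cite{BHKY,HHW}, Wigner-type matrices \cite{AEK}, and matrices with decaying correlations \cite{Che,EKS}. These proofs rely on being able to resample, or expand in, an arbitrary row. In a grown graph an old row has influenced every later decision, and only the newest row has a simple conditional law. The published results that we know of for dependence of martingale type concern the global law \cite{GT,MPP}. The Gaussian unitary minor process started from a fixed spectrum, studied by Himwich \cite{Him}, is the closest relative of the surrogate in Section \ref{sec:gauss}.

We show that, in the dense regime, neither the initial graph nor the rule affects the bulk spacings, as long as the rule varies slowly enough. The conditional means and variances of the entries may be chosen by an adversary who sees the whole past, and they need not converge. We also locate the speed of variation at which such an adversary can break universality.

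The proof uses the arrival of vertices as a flow. Following it backward along characteristics gives a global law and then a local law. Characteristics are familiar from Dyson Brownian motion \cite{HL,vSW}; here they require only the conditional law of the newest row. Our stability estimate uses the Perron--Frobenius structure identified in \cite{AEK2}. We next replace the last few rows by Gaussian rows with Lindeberg's method \cite{Cha}. These rows equidistribute the eigenvectors, which we prove by rounding the spectrum and using rotation invariance. Equidistribution lets us add a small GOE matrix without changing the statistics, an idea taken from Xu, Yang, Yau and Yin \cite{XYYY}. A theorem of Landon, Sosoe and Yau \cite{LSY} then finishes the proof.

\subsection{Model and notation}\label{sec:model}

Fix $c_0\in(0,1)$, $C_0\ge1$ and $\alpha\in(0,1]$. Let $n$ be the final number of vertices. Let $\F_k$ be the history at the time when $k$ vertices are present; it may contain extra randomness.

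\medskip\noindent\textbf{Initialization:} At a time $n_0\in[c_0n,(1-c_0)n]$ the graph is any loopless multigraph, deterministic or random, with multiplicities at most $n^{C_0}$. We call it the \emph{seed} and call the vertices $j>n_0$ \emph{new}. A process that starts from a smaller graph is covered by taking its state at time $n_0$ as the seed.

\medskip\noindent\textbf{Weights:} For $n_0\le k\le n$ and $j\le k$ we are given $\F_k$-measurable weights $q_k(j)\in[1/C_0,C_0]$ such that
\begin{equation}\label{eq:H}
|q_k(j)-q_l(j)|\ \le\ C_0\left(|k-l|/n\right)^\alpha,\qquad j\le\min\{k,l\}.
\end{equation}

\noindent\textbf{Attachment:} Given $\F_k$, vertex $k+1$ is attached by one of the following schemes, the same at all steps.
\begin{itemize}
\item[(I)] It is joined to each $j\le k$ independently with probability $1-e^{-q_k(j)}$.
\item[(II)] It makes $m$ draws with replacement, with probabilities proportional to $q_k$, and each draw creates an edge. Here $c_0n\le m\le n$.
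\item[(III)] It makes $m$ successive draws without replacement, with probabilities proportional to $q_k$ among the vertices not yet drawn. Here $c_0n\le m\le(1-c_0)n_0$.
\end{itemize}

Let $M$ be the final adjacency matrix and $A:=M/\sqrt n$. Let $A_k$ be the top left $k\times k$ block of $A$. For $\Im z>0$ put
\[
\gamma(z)\ :=\ \frac1n\Tr(A-z)^{-1},\qquad \beta_n(z)\ :=\ \frac1n\sum_{j>n_0}\Im\,(A-z)^{-1}_{jj}.
\]
Thus $\beta_n/\pi$ is the smoothed spectral density of the new vertices. For an energy $E\in\R$, we rescale the eigenvalues $\lambda_j$ of $A$ by their own local density:
\[
\rho_n\ :=\ \frac1\pi\Im\gamma(E+\ii n^{-1/5}),\qquad \Xi_n\ :=\ \sum_j\delta_{n\rho_n(\lambda_j-E)}.
\]
We write $\Sine$ for the bulk limit of the GOE with unit intensity. The Euclidean, operator and Frobenius norms are $|\cdot|$, $\norm\cdot$ and $\norm\cdot_F$. The constants $c,C>0$ may change from line to line. We use the abbreviations w.o.p.\ and $\prec$.\footnote{A statement holds with overwhelming probability (w.o.p.) on an event $\Omega$ if, for every $D$ and all large $n$, the probability that $\Omega$ occurs and the statement fails is at most $n^{-D}$. We write $X\prec Y$, or $X=O_\prec(Y)$, if $|X|\le n^\omega Y$ w.o.p.\ for every $\omega>0$.}

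\subsection{Main results}

\begin{theorem}[Universality of the bulk statistics]\label{thm:main}
Let $\alpha>1/2$ and $\kappa,R>0$. There are $\tau_0,C>0$, depending only on $\alpha,c_0,C_0,\kappa,R$, such that the following holds for every graph process as in Section \ref{sec:model}. Fix $E\in[-R,R]$ and $\tau\in(0,\tau_0]$, and let $\Omega_n:=\{\beta_n(E+\ii\tau)\ge\kappa\}$.
\begin{itemize}
\item[(i)] On $\Omega_n$, w.o.p., $1/C\le\rho_n\le C$ and $|\pi\rho_n-\Im\gamma(E+\ii\tau)|\le C\tau^{1/3}$.
\item[(ii)] For every real $\varphi\in C_c^\infty(\R)$,
\[
\one_{\Omega_n}\Big(\E\big[e^{\ii\langle\Xi_n,\varphi\rangle}\,\big|\,\F_{n-\lfloor\sqrt n\rfloor}\big]-\E\, e^{\ii\langle\Sine,\varphi\rangle}\Big)\ \to\ 0\quad\text{in probability.}
\]
\end{itemize}
In particular, if $\P(\Omega_n)\to1$, then $\Xi_n$ converges in distribution to $\Sine$.
\end{theorem}

Some condition on the energy is needed, since an empty seed with $n_0>n/2$ leaves the eigenvalue $0$ with multiplicity at least $2n_0-n$. Ours excludes little. The energies in $[-R,R]$ with $\beta_n<\kappa$ carry at most $2R\kappa/\pi$ of the smoothed spectral mass of the new vertices, whose total is at least $c_0$. The energies outside $[-R,R]$ carry $O(1/R)$ w.o.p., by a second moment bound.

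For simple graphs, \eqref{eq:H} holds with $\alpha=1$ whenever $q_k(j)$ is a Lipschitz function of the degree of $j$ divided by $n$ and of its number of triangles divided by $n^2$. The function may depend on $j$ and must stay between two positive constants. This includes nonlinear preferential attachment and fitness models. It also includes the classical simple B--A graph with $m=cn$, which is scheme (III) with the graph at a time $c'n$, $c<c'<1$, as the seed.

For a clique seed the condition on the energy can be read from the global law.

\begin{cor}[Clique seeds]\label{cor:clique}
Let $\alpha>1/2$ and let the seed be a clique with $n_0\le(1/2-c_0)n$. Suppose that the empirical spectral distribution of $A$ converges weakly in probability to a deterministic probability measure $\mu$, and that
\[
\rho\ :=\ \lim_{\tau\downarrow0}\frac1\pi\Im\int\frac{d\mu(\lambda)}{\lambda-E-\ii\tau}
\]
exists and lies in $(0,\infty)$. Then $\sum_j\delta_{n\rho(\lambda_j-E)}$ converges in distribution to $\Sine$. The same conclusion holds at every such $E$ for the dense B--A multigraph of \cite{MR}.
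\end{cor}

\begin{theorem}[Sharpness of the exponent]\label{thm:sharp}
For every $\alpha\in(0,1/2)$ there are a process of type \textnormal{(I)} as in Section \ref{sec:model} and a constant $\kappa>0$ such that $\P(\beta_n(\ii\tau)\ge\kappa)\to1$ for every $\tau\in(0,1]$, but $\Xi_n$ at $E=0$ does not converge to $\Sine$.
\end{theorem}

We do not treat $\alpha=1/2$, the spectral edges, or sparse graphs. Until Section \ref{sec:sharp} we assume $\alpha>1/2$.

\section{The arrival of one vertex}

\subsection{Poissonization}

Let $\bx_k\in\R^k$ list the multiplicities of the edges created by vertex $k+1$.

\begin{lemma}[Structure of a row]\label{lem:row}
There are $\F_k$-measurable vectors $p_k,s_k,b_k\in\R^k$ with the following properties, where $\by_k:=\bx_k-p_k$ and $S_k:=\operatorname{diag}(s_k)$.
\begin{itemize}
\item[(P1)] We have $|p_k(j)|\le C$ and $c\le s_k(j)\le C$, and $p_k,s_k$ satisfy \eqref{eq:H} with a constant $C$.
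\item[(P2)] Conditionally on $\F_k$, and uniformly in $\F_k$-measurable complex matrices $B$,
\[
\by_k^\top B\by_k-\Tr S_kB\ \prec\ \norm B_F.
\]
\item[(P3)] We have $p_k(j)\ge c$, and $nb_k$ has bounded entries and satisfies \eqref{eq:H} with a constant $C$. Moreover
\[
\by_k\ =\ \xi-(\one^\top\xi)\,b_k+e.
\]
Given $\F_k$, the entries of $\xi$ are independent and centered, with variances $s_k(j)$ and bounded moments of every order, and $\E[|v^\top e|^2\mid\F_k]\le Cn^{-1/3}|v|^2$ for every $v$.
\end{itemize}
\end{lemma}

\begin{proof}
Condition on $\F_k$. Give each $j\le k$ an independent Poisson clock $N_j(t)$ of rate $q_k(j)$. Put $x_j(t)=N_j(t)$ in scheme (II) and $x_j(t)=\min\{N_j(t),1\}$ otherwise, and let $p(t)=\E x(t)$. We may take $\bx_k=x(T)$ and add the clocks to $\F_{k+1}$. In scheme (I), $T=1$, and we set $\theta=1$ and $b_k=0$. Otherwise $T$ is the first time that $\one^\top x(t)=m$, and we define
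\[
\one^\top p(\theta)\ =\ m,\qquad b_k\ :=\ p'(\theta)/\one^\top p'(\theta).
\]
Let $p_k=p(\theta)$, $\xi=x(\theta)-p(\theta)$ and $s_k(j)=\operatorname{Var}\xi_j$. Our bounds on $m$ give $\theta\asymp1$, and $\one^\top p'(t)\asymp n$ for $t\asymp1$. Hence $\theta$ changes by $O((|k-l|/n)^\alpha)$ between steps $k$ and $l$. This proves (P1) and the first sentence of (P3).

Fix a small $\omega>0$ and let $J=[\theta-n^{\omega-1/2},\theta+n^{\omega-1/2}]$. By Chernoff's bound, $T\in J$ w.o.p. Except with probability $Cn^{1-D}$, no clock rings in $(T,T+n^{-D}]$. In that case $x(T)=x(t)$ for a point $t$ of a fixed grid of spacing $n^{-D}$.

For fixed $t\in J$, the vector $x(t)$ has independent entries with bounded moments. Its vectors of means and variances are within $Cn^\omega$ of $p_k$ and $s_k$ in Euclidean norm. The standard moment bounds for linear and quadratic forms give the estimate in (P2) for $x(t)$, up to a factor $n^{2\omega}$. A union bound over the grid proves (P2).

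For a unit vector $v$, the process $v^\top(x(t)-p(t))$ has increments of variance at most $C|t-t'|$. By dyadic chaining, its oscillation over the grid in $J$ has $L^2$ norm at most $C|J|^{1/2}\log n$. Taylor's formula for $p(t)$ now gives
\[
\by_k\ =\ \xi+(T-\theta)p'(\theta)+e',\qquad \E|v^\top e'|^2\ \le\ Cn^{-1/3}.
\]
In scheme (I) we have $e'=0$. In the other two, $\one^\top\by_k=0$ determines $T-\theta$, and (P3) holds with $e=e'-(\one^\top e')b_k$.
\end{proof}

Taking $B=\bar vv^\top$ and $B=I$ in (P2) shows that $v^\top\by_k\prec|v|$, and that $|\by_k|^2\le Cn$ w.o.p.

\subsection{Resolvents and removal of the mean}

Let $H$ be real symmetric, let $Z$ be complex symmetric with $\Im Z\ge\eta>0$, and let $G=(H-Z)^{-1}$. We use three standard facts. The first is the Ward identity,
\begin{equation}\label{eq:ward}
G^*(\Im Z)G\ =\ \Im G,\qquad\text{so that}\qquad\norm G\le1/\eta,\quad\eta\norm G_F^2\le\Im\Tr G.
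\end{equation}
The second is the \emph{rank bound}: a change of rank $d$ in $H-Z$, or the addition of $d$ rows and columns, changes $G$ by at most $2d/\eta$ in trace norm, provided that $\Im Z\ge\eta$ still holds. The third is that bordering $H-Z$ by a column $a$ and a corner entry $-\zeta$ gives the inverse
\begin{equation}\label{eq:border}
G\oplus0+\hat g\begin{pmatrix}Ga\\-1\end{pmatrix}\begin{pmatrix}Ga\\-1\end{pmatrix}^{\!\top},\qquad\hat g\ =\ -\frac1{\zeta+a^\top Ga}.
\end{equation}

We identify vectors with diagonal matrices, and restrict them or pad them with zeros as the context requires. Choose a block length $\ell_0\le n$, and let $k_*$ be the largest element of $n_0+\ell_0\mathbb Z$ not exceeding $k$. Let $H_k$ be $A_k$ with $p_{k_*}/\sqrt n$ subtracted from each of the rows and columns $k_*+1,\dots,k$. Then $H_k-A_k$ has rank at most two. Bordering $H_k$ by
\[
h_k\ :=\ (\bx_k-p_{k_*})/\sqrt n
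\]
gives $H_{k+1}$, up to a change of rank two when $k+1$ starts a block. By (P1), $|p_k-p_{k_*}|^2\le Cn(\ell_0/n)^{2\alpha}+C\ell_0\le C\ell_0$. Hence (P2) gives
\begin{equation}\label{eq:Q}
h_k^\top Bh_k-\frac1n\Tr S_kB\ \prec\ \frac{\ell_0}n\norm B_F.
\end{equation}

Sections \ref{sec:global} and \ref{sec:local} use only (P1) and (P2). In them we allow the seed to be any real symmetric matrix, and the diagonal entries of $M$ at new vertices to be $O_\prec(1)$. Such entries shift $\zeta$ in \eqref{eq:border} by $O_\prec(n^{-1/2})$, which is absorbed in every error term below.

\section{Bulk law}\label{sec:global}

\subsection{An equation for the realized variances}

Let $V$ be the symmetric $n\times n$ matrix with $V_{ij}=s_{i-1}(j)/n$ for $i>\max\{j,n_0\}$, and with zeros on the diagonal and on the seed block. It is random and need not converge. Write $\dg G$ for the diagonal of $G$ and $\norm u_1=n^{-1}\sum_j|u_j|$, so that $\norm{Vu}_\infty\le C\norm u_1$. For diagonal $Z$ put
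\[
G_k(Z)\ :=\ (A_k-Z)^{-1},\qquad\mathcal M(Z)\ :=\ (A_{n_0}\oplus0_{n-n_0}-Z)^{-1}.
\]
In this section $o(1)$ denotes a quantity that is w.o.p.\ smaller than any fixed positive number.

\begin{prop}[Global law]\label{prop:global}
Fix $\eta>0$. Uniformly in $n_0\le k\le n$ and in diagonal $Z$ with $\Im Z\ge\eta$ and $\norm Z\le1/\eta$, the vector $v=V\dg G_k(Z)$ satisfies
\[
\norm{\dg G_k(Z)-\one_{\{1,\dots,k\}}\dg\mathcal M(Z+v)}_1\ =\ o(1).
\]
\end{prop}

\begin{proof}
Take $\ell_0=\lfloor n^{1/8}\rfloor$ and $\widetilde G_k(Z)=(H_k-Z)^{-1}$. Constants in this proof depend on $\eta$. Let $Z,D$ be deterministic bounded diagonal matrices with $\Im Z\ge\eta$. Given $\F_k$, the left side of \eqref{eq:Q} exceeds $n^{-1/4}$ in modulus for $B=\widetilde G_k$ or $B=\widetilde G_kD\widetilde G_k$ with probability at most $1/n$. So, for fixed $\omega>0$, this happens at $\omega n$ steps with probability at most $2^nn^{-\omega n}$. This beats the size $e^{O(n)}$ of an $\omega$-net of pairs $(Z,D)$.

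Since $|h_k|\le C$ w.o.p., we conclude that, simultaneously for all $Z$ and $D$, both errors are $o(1)$ at all but $o(n)$ steps. The same holds if $Z$ moves by $O(1/n)$ at each step, because such a path is uniformly close to one that takes boundedly many values.

Fix a final time $k_1$, put $Z_{k_1}=Z$, and define backward in time
\[
g_{k+1}\ :=\ -\frac1{Z_{k+1}(k+1)+n^{-1}\Tr S_k\widetilde G_k(Z_{k+1})},\qquad Z_k\ :=\ Z_{k+1}+\frac{g_{k+1}}nS_k.
\]
Here $\Im g_{k+1}>0$ and $|g_{k+1}|\le1/\eta$, so this is a path of the above kind. In \eqref{eq:border} the term $\hat g\,h_k^\top\widetilde G_kD\widetilde G_kh_k$ matches the first order effect of replacing $Z_{k+1}$ by $Z_k$. Thus
\[
\Tr D\widetilde G_{k+1}(Z_{k+1})-\Tr D\widetilde G_k(Z_k)\ =\ D_{k+1}g_{k+1}+o(1)
\]
at all but $o(n)$ steps. At the other steps the error is $O(1)$ by the rank bound.

Put $g_j=\mathcal M(Z_{n_0})_{jj}$ for $j\le n_0$, and $g_j=0$ for $j>k_1$. Summing over the steps and optimizing over $D$ gives
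\[
\norm{\dg\widetilde G_k(Z_k)-\one_{\{1,\dots,k\}}\,g}_1\ =\ o(1),\qquad n_0\le k\le k_1.
\]
Inserting this in the definition of $g_j$ yields $g_j=-1/(Z+Vg)_j+o(1)$ for $n_0<j\le k_1$. On the seed, $Z_{n_0}=Z+Vg$. Finally, the case $k=k_1$ of the last display gives $\norm{Vg-v}_\infty=o(1)$.
\end{proof}

\subsection{Stability}

From now on $z_0:=E+\ii\tau$ with $|E|\le R$ and $\tau\le1$. Constants may depend on $\kappa$ and $R$, but not on $\tau$ unless we say so.

\begin{prop}\label{prop:stab}
Fix $\eta>0$. On $\{\beta_n(z_0)\ge\kappa/3\}$, w.o.p., $\norm{\dg G_n(z_0)}_1\le C$ and
\[
\norm{\dg G_k(Z)-\dg G_n(z_0)}_1\ \le\ Cd+o(1)
\]
whenever $Z$ is diagonal, $\Im Z\ge\eta$ and $d:=\norm{Z-z_0}+(n-k)/n\le c$. The constants do not depend on $\eta$.
\end{prop}

\begin{proof}
Let $v^0=V\dg G_n(z_0)$ and $\mathcal M_0=\mathcal M(z_0+v^0)$. Since $V_{ij}\ge c/n$ for new $j\ne i$, every entry of $\Im v^0$ is at least $c$. So $\norm{\mathcal M_0}\le C$, and Proposition \ref{prop:global} bounds $\norm{\dg G_n(z_0)}_1$ and $\norm{v^0}_\infty$. For new $j$, the number $(\mathcal M_0)_{jj}=-1/(z_0+v_j^0)$ therefore has modulus and imaginary part of order one. The phase $\omega_j$ of its square satisfies $|1-\omega_j|\ge c$.

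We claim that $u\mapsto u-V\dg(\mathcal M_0u\mathcal M_0)$ has a bounded inverse on $\ell^\infty$. After conjugation by $\Im v^0$ this operator is $1-\mathcal K$, where
\[
\mathcal K_{ij}\ =\ \sum_lV_{il}(\mathcal M_0)_{lj}^2\,\frac{\Im v_j^0}{\Im v_i^0}.
\]
By \eqref{eq:ward} and Proposition \ref{prop:global}, $\sum_j|\mathcal K_{ij}|\le1+o(1)$. For new $j\ne i$, the entry $\mathcal K_{ij}$ has phase $\omega_j$ and modulus at least $c/n$.

Suppose that $\norm\phi_\infty=1$ and $\norm{\phi-\mathcal K\phi}_\infty\le\vartheta$. Write $\phi_i=|\phi_i|u_i$ with $|u_i|=1$, and let $\langle\cdot\rangle$ be the average over new $j$. Taking the real part of $\bar u_i(\mathcal K\phi)_i$ gives
\[
\tfrac12\big\langle|u_i-\omega_j\phi_j|^2\big\rangle\ \le\ \big\langle1-\Re\bar u_i\omega_j\phi_j\big\rangle\ \le\ C(\vartheta+1-|\phi_i|)+o(1).
\]
Rotate $\phi$ so that $\phi_i=1$ for some $i$. For this $i$ we see that $\langle|1-\omega_j\phi_j|^2\rangle$ and $\langle1-|\phi_j|\rangle$ are at most $C\vartheta+o(1)$. Averaging the display over new $i$ then gives the same bound for $\langle|1-\phi_j|^2\rangle$, and hence for $\langle|1-\omega_j|^2\rangle$. So $\vartheta\ge c$, proving the claim.

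Now let $\Delta=\norm{V\dg G_k(Z)-v^0}_\infty$. If $\Delta+d\le c$, then Proposition \ref{prop:global}, a resolvent expansion around $\mathcal M_0$ and the claim give $\Delta\le C(\Delta^2+d)+o(1)$. Move from $z_0$ to $Z$ along a segment, and then decrease the time from $n$ to $k$. Along the way $\Delta$ starts at zero and has jumps $o(1)$. Hence $\Delta\le Cd+o(1)$, and one more use of Proposition \ref{prop:global} finishes the proof.
\end{proof}

\section{Local law}\label{sec:local}

Put $\delta=1/100$, $n_1=n-\lfloor\sqrt n\rfloor$ and $z_\sharp=E+\ii n^{-1/5}$. Define
\[
\gamma_k(z,w)\ :=\ \frac1n\Tr(A_k-z-wS_k)^{-1},\qquad\sigma_k(z,w)\ :=\ \frac1n\Tr S_k(A_k-z-wS_k)^{-1}.
\]
The role of the limiting objects is played by the $\F_{n_1}$-measurable numbers
\[
\gamma_\sharp\ :=\ \gamma_{n_1}(z_\sharp,0),\qquad\sigma_\sharp\ :=\ \sigma_{n_1}(z_\sharp,0),\qquad g_\sharp\ :=\ -\frac1{E+\sigma_\sharp}.
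\]

\begin{prop}[Local law]\label{prop:local}
Let $\tau\le\tau_0$, and let $n^{\delta'}\le\ell\le n^\delta$ for a fixed $\delta'>0$. On $\{\beta_n(z_0)\ge\kappa/3\}$, w.o.p., the following hold for all $n_1\le k\le n$ and all $z,w$ with
\[
|z-E|\le\tau,\quad|\Re w|\le n^{\delta-1},\quad\Im z\ge0,\quad0\le\Im w\le\tau,\quad\Im z+\Im w\ge\ell/n.
\]
\begin{itemize}
\item[(a)] The numbers $\gamma_k,\sigma_k$ have modulus at most $C$ and imaginary part at least $c$. Also $|\gamma_k-\gamma(z_0)|\le C\tau^{1/3}$ and $\norm{\dg(A_k-z-wS_k)^{-1}}_1\le C\log n$.
\item[(b)] If $|z-E|+|w|\le2n^{-1/5}$, then $|\gamma_k-\gamma_\sharp|+|\sigma_k-\sigma_\sharp|\prec\ell^{-1/4}$.
\end{itemize}
\end{prop}

\begin{proof}
\emph{Setup.} Fix $z$ and a final time $k_1\in[n_1,n]$. Put $t_k=(k_1-k)/n$ and $k_0=k_1-\lfloor\tau n\rfloor$. We freeze the variances on dyadic time intervals. Let $\hat k$ be the last of the times $k_1-\lfloor2^{-i}\tau n\rfloor$, $i\ge0$, that does not exceed $k$. Let $\widehat S_k$ have the diagonal entries $s_{\max\{j,\hat k\}}(j)$, $j\le k$. Then $\widehat S_k$ is $\F_k$-measurable, $\widehat S_{k_1}=S_{k_1}$, and $\norm{\widehat S_k-S_k}\le Ct_k^{1/2}$.

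Take $\ell_0=\lceil\ell^{1/4}\rceil$, and for $D\in\{I,\widehat S_k\}$ put
\[
G\ =\ (H_k-z-w\widehat S_k)^{-1},\qquad F_k^D(w)\ =\ \frac1n\Tr DG,\qquad\eta\ =\ \Im z+\Im w.
\]
By the rank bound it is enough to study $F_{k_1}^I$ and $F_{k_1}^S$. By a net argument, \eqref{eq:Q} holds for $B=G$ and $B=GDG$ simultaneously for all $k_1,k,z,w$ considered below.

Let $f^I=\gamma(z_0)$, $f^S=\sigma_n(z_0,0)$ and $g_0=-1/(E+f^S)$. By Proposition \ref{prop:stab} and the hypothesis on $\beta_n$, these numbers are bounded and have imaginary parts at least $c$. With $c_1=\Im g_0/2$ and $C_1=2|g_0|$, let
\[
\mathcal R_k\ =\ \big\{w:\ c_1t_k\le\Im w\le\tau+C_1t_k,\ \ |\Re w|\le n^{\delta-1}+C_1t_k,\ \ \eta\ge\ell/n\big\}.
\]
We prove by induction on $k$ that
\begin{equation}\label{eq:ind}
|F_k^D-f^D|\ \le\ C\tau^{1/3}\quad\text{on }\mathcal R_k.
\end{equation}
The inductive step uses only that the left side is below a small constant. So the constant in \eqref{eq:ind} does not grow, provided that $\tau_0$ is small. For $k=k_0$, the bound follows from Proposition \ref{prop:stab}.

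That proposition also gives $\norm{\dg G}_1\le C$ on the top edge of each $\mathcal R_k$. By \eqref{eq:ward}, $|\partial_wG_{jj}|\le C\Im G_{jj}/\eta$. Integrating downward, we see that \eqref{eq:ind} at time $k$ implies
\begin{equation}\label{eq:apriori}
\norm G_F^2\ \le\ Cn/\eta,\qquad\norm{\dg G}_1\ \le\ C\log(1/\eta)\qquad\text{on }\mathcal R_k.
\end{equation}

\emph{One step.} Let $w\in\mathcal R_{k+1}$. Then $\eta\ge ct_k$ and $|w|\le n^{\delta-1}+C\eta$. Since $w+g_0/n\in\mathcal R_k$ and $n\eta\ge\ell$, the bounds \eqref{eq:ind} and \eqref{eq:apriori} at time $k$ also hold at $w$, up to an error $o(1)$. Put
\[
g\ =\ -\frac1{z+F_k^S(w)},\qquad w'\ =\ w+\frac gn.
\]
Then $|g-g_0|\le c_1$, so $w'\in\mathcal R_k$. Let $\varepsilon_k=n^\omega\ell^{-1/4}+t_k^{1/3}$, with $\omega>0$ arbitrarily small. By \eqref{eq:Q}, \eqref{eq:apriori} and $t_k^{1/2}\log(1/\eta)\le Ct_k^{1/3}$,
\[
h_k^\top Gh_k\ =\ F_k^S(w)+O(\varepsilon_k),\qquad h_k^\top GDGh_k\ =\ \frac1n\Tr DG\widehat S_kG+O(\varepsilon_k/\eta).
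\]
So $\hat g=g+O(\varepsilon_k+|w|)$ in \eqref{eq:border}. On the other hand,
\[
nF_k^D(w')-nF_k^D(w)\ =\ \frac gn\Tr DG\widehat S_kG+O\Big(\frac1{n\eta^2}\Big).
\]
The main terms are $O(1/\eta)$, and they cancel:
\[
|F_{k+1}^D(w)-F_k^D(w')|\ \le\ \frac Cn\Big(1+\frac{\varepsilon_k+n^{\delta-1}}\eta\Big).
\]

There are two further errors. When $k+1$ starts a block, the rank bound costs $C/(n\eta)$. When $\widehat S$ is updated, \eqref{eq:apriori} shows that the cost is
\[
Ct_k^{1/2}\big(|w|/\eta+\log(1/\eta)\big)\ \le\ Ct_k^{1/3}+Cn^{\delta-1/2}.
\]
Iterating $w\mapsto w'$ gives a backward path $(w_k)$ with $w_k\in\mathcal R_k$. We sum all the errors along it, using $n\eta\ge\max\{\ell,c(k_1-k)\}$. For $k<l$ this gives
\begin{equation}\label{eq:conserved}
F_l^D(w_l)-F_k^D(w_k)\ =\ O(t_k^{1/3})+O_\prec(\ell^{-1/4}).
\end{equation}
Taking $k=k_0$ closes the induction and proves (a).

\emph{Proof of (b).} Let $k=k_1-\lfloor n^{9/10}\rfloor$, so that $t_k^{1/3}\le\ell^{-1/4}$. Start the backward path at time $k_1$ from a point $(z,w)$ as in (b), and put $\sigma=F_{k_1}^S(w)$ and $u=-1/(E+\sigma)$. By \eqref{eq:conserved}, every $g$ up to time $k$ equals $u+O_\prec(\ell^{-1/4})$. Hence $w_k/t_k=u+O_\prec(\ell^{-1/4})$.

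Let $\Phi^D(u')$ be $F_k^D(t_ku')$ evaluated with $z=E$. By \eqref{eq:apriori}, changing $z$ to $E$ costs $C|z-E|/t_k\le Cn^{-1/10}$. By \eqref{eq:ind} and Cauchy's estimate, $\Phi^D$ has Lipschitz constant $C\tau^{1/3}$ on the disc $|u'-g_0|\le c_1/2$, which contains $u$ and $w_k/t_k$. Therefore
\[
F_{k_1}^D(w)\ =\ \Phi^D\Big(-\frac1{E+\sigma}\Big)+O_\prec(\ell^{-1/4}).
\]
For $D=\widehat S$ this is a fixed point equation for $\sigma$, with a contraction that does not depend on $(z,w)$. So $F_{k_1}^S$, and then $F_{k_1}^I$, are within $O_\prec(\ell^{-1/4})$ of their values at $(z_\sharp,0)$. By the rank bound, (P1) and (a), those values are within $Cn^{-1/4}\log n$ of $\sigma_\sharp$ and $\gamma_\sharp$.
\end{proof}

Part (a) has the usual consequences for the eigenvalues of $A_k$. An interval $J$ within $\tau/2$ of $E$ contains $O_\prec(1+n|J|)$ of them, and at most $Cn|J|$ if $n|J|\ge n^{\delta'}$. For $n^{\delta'}\le\ell\le n^\delta$, at least $\ell$ of them lie within $C\ell/n$ of $E$.

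Let $\Omega'\in\F_{n_1}$ be the event that $\beta_n(z_0)$, computed from $A_{n_1}$ in place of $A$, is at least $\kappa/2$. By the rank bound, $\Omega_n\subset\Omega'\subset\{\beta_n(z_0)\ge\kappa/3\}$ for large $n$. In the next two sections we work on $\Omega'$. After removing a set of negligible probability from it, we may assume that $\gamma_\sharp,\sigma_\sharp,g_\sharp$ are bounded there and have imaginary parts at least $c$.

\section{Replacing the last rows}

This section uses the strict inequality $\alpha>1/2$. Put $\varepsilon=\min\{\alpha-1/2,\delta\}$ and
\[
L=\lfloor n^{\varepsilon/10^4}\rfloor,\quad r=L^8,\quad K=r^8,\quad r_0=r^{100},\quad N=n-2r,\quad N_0=N-r_0.
\]
For $j\le N$ let $p(j)=p_{\max\{j,N_0\}}(j)$, and define $s$ and $b$ in the same way. By \eqref{eq:H}, for $k\ge N_0$ and on the common coordinates,
\begin{equation}\label{eq:frozen}
|p_k-p|+|s_k-s|+n|b_k-b|\ \le\ C\sqrt n\,(r_0/n)^{1/2+\varepsilon}\ \le\ n^{-\varepsilon/2}\ \le\ r^{-600}.
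\end{equation}

\subsection{Delocalization}

\begin{lemma}\label{lem:deloc}
Let $\mathsf R=(A_N-E-\ii K/n)^{-1}$. If $v$ is a coordinate vector, or $p$, or $\sqrt n\,b$, then $v^\top\mathsf Rv\prec n/r_0$.
\end{lemma}

\begin{proof}
We let the spectral parameter multiply the whole second moment matrix of a row, including its mean. Put
\[
\Sigma\ =\ \operatorname{diag}(s)-bs^\top-sb^\top+\Big(\sum_{j\le N_0}s(j)\Big)bb^\top+pp^\top.
\]
Its top left block $\Sigma_k$ is $\F_k$-measurable for $k\ge N_0$. For real $u$, the conditional second moment of $u^\top(\bx_k-e)$ is
\[
\sum_js_k(j)(u_j-b_k^\top u)^2+(p_k^\top u)^2.
\]
Since $\one^\top p_k\ge cn$, this dominates $cn(b_k^\top u)^2$, and so it is comparable to $|u|^2+(p_k^\top u)^2$. By \eqref{eq:frozen}, (P2) and (P3), it follows that $\Sigma_k\asymp I+pp^\top$, and that for complex $\F_k$-measurable $u$,
\begin{equation}\label{eq:second}
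\big|\E[(u^\top\bx_k)^2\mid\F_k]-u^\top\Sigma_ku\big|\ \le\ Cn^{-\varepsilon/2}u^*\Sigma_ku,\qquad|u^\top\bx_k|^2\ \prec\ u^*\Sigma_ku.
\end{equation}

For $N_0\le k\le N$ put
\[
w_k=\frac{\ii K+(N-k)g_\sharp}n,\qquad\ell_k=n\Im w_k\asymp K+N-k,\qquad u_k=v^\top(A_k-E-w_k\Sigma_k)^{-1}v.
\]
Here $v$ is one of the stated vectors or a sum of two of them. Its entries are bounded, and $vv^\top\le C\Sigma_{N_0}$ on the first $N_0$ coordinates. So $|u_{N_0}|\le Cn/r_0$.

Let $G=(A_k-E-w_{k+1}\Sigma_k)^{-1}$ and $\phi=Gv$. By \eqref{eq:ward} and a resolvent expansion,
\[
\frac1n\phi^*\Sigma_k\phi\ \le\ \frac{C|u_k|}{\ell_k},\qquad u_k\ =\ v^\top Gv+\frac{g_\sharp}n\phi^\top\Sigma_k\phi+O\Big(\frac{|u_k|}{\ell_k^2}\Big).
\]
By \eqref{eq:border},
\[
u_{k+1}\ =\ v^\top Gv+\hat g\,\big(\phi^\top a-v(k+1)\big)^2,\qquad a\ =\ \bx_k/\sqrt n-w_{k+1}a',
\]
where $a'$ is the part of column $k+1$ of $\Sigma$ above the diagonal.

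Both $p_k$ and $a'$ are combinations, with bounded coefficients, of at most three $\F_k$-measurable vectors $u$ with $uu^\top\le C\Sigma_k$. Also $|w_{k+1}|\le Cr_0/n$ and $\norm{\Sigma_k^{1/2}G\Sigma_k^{1/2}}\le Cn/\ell_k$. Hence $a^\top Ga=\by_k^\top G\by_k/n+O_\prec(1/\ell_k)$. The matrix $\Sigma_k-S_k$ has rank at most three, up to an error of norm $n^{-\varepsilon/2}$. So (P2), the rank bound and Proposition \ref{prop:local} give $\hat g=g_\sharp+O_\prec(K^{-1/4})$.

Fix $\omega>0$ and stop when $|u_k|$ first exceeds $n^{1+\omega}/r_0$. Put $\Lambda_k=n^{1+\omega}/(r_0\ell_k)\ge cn/r_0^2$. Before stopping, the estimates above and \eqref{eq:second} give
\[
u_{k+1}-u_k\ =\ \frac{g_\sharp}n\Big((\phi^\top\bx_k)^2-\E[(\phi^\top\bx_k)^2\mid\F_k]\Big)+O_\prec(K^{-1/4}\Lambda_k).
\]
The first term is a martingale difference of size $O_\prec(\Lambda_k)$. It obeys the same bound in every $L^d$, because the entries of $\bx_k$ are at most $n$. By Burkholder's inequality, the total change of the stopped sequence is $O_\prec(K^{-1/4}n^{1+\omega}/r_0)$. Thus w.o.p.\ we never stop, and $u_N\prec n/r_0$.

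It remains to pass from $G_N=(A_N-E-\ii\eta\Sigma)^{-1}$ to $\mathsf R$, where $\eta=K/n$. Let $X$ be the largest of the numbers $|u^\top\mathsf Ru'|$ with $u,u'\in\{v,p\}$. By polarization, $u^\top G_Nu'\prec n/r_0$. By \eqref{eq:ward},
\[
\eta|\Sigma^{1/2}G_Nu'|^2\ \prec\ n/r_0,\qquad\eta|\Sigma^{1/2}\mathsf Ru|^2\ \le\ C(X+\eta X^2).
\]
So the identity $\mathsf R-G_N=\ii\eta\mathsf R(I-\Sigma)G_N$ gives $X\prec n/r_0+(n/r_0)^{1/2}(X+\eta X^2)^{1/2}$. Since $\eta n/r_0=r^{-92}$, we obtain $X\prec n/r_0$.
\end{proof}

\subsection{The Gaussian surrogate}

Let $s^{\mathrm G}(j)=s_N(j)$ for $j\le N$, and $s^{\mathrm G}(j)=1$ for $j>N$. Let $A^0$ be the symmetric $n\times n$ matrix with top left block $A_N$ and zero diagonal whose entries $A^0_{ij}$, $i>\max\{j,N\}$, are independent centered Gaussians of variance $s^{\mathrm G}(j)/n$ given $\F_N$. Put $\rho_\sharp=\Im\gamma_\sharp/\pi$ and $\varphi_\sharp(x)=\varphi(\rho_\sharp x)$.

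\begin{prop}\label{prop:replace}
The matrices $A$ and $A^0$ can be coupled, conditionally on $\F_N$, so that on $\Omega'$
\[
\Tr\varphi_\sharp\big(n(A-E)\big)-\Tr\varphi_\sharp\big(n(A^0-E)\big)\ \to\ 0\quad\text{in probability.}
\]
\end{prop}

\begin{proof}
Let $\psi_a$ be orthonormal eigenvectors of $A_N$ for its $O(K)$ eigenvalues $\lambda_a$ within $K/n$ of $E$. Let $\Pi$ be the projection onto their span, and let $X=\operatorname{diag}(n(\lambda_a-E))$. For $x$ in the support of $\varphi_\sharp$, put $\mathsf R_x=(1-\Pi)(A_N-E-x/n)^{-1}$. In this proof the rows $\bx_k$, $N\le k<n$, are restricted to the first $N$ coordinates.

Let $\nu(\cdot)$ count negative eigenvalues. We take the Schur complement of the modes outside $\Pi$, and rescale the modes in $\Pi$ by $\sqrt n$. This gives
\[
\Tr\varphi_\sharp\big(n(A-E)\big)\ =\ -\int\varphi_\sharp'(x)\,\nu(T(x))\,dx,\qquad
T(x)\ =\ \begin{pmatrix}X-x&Y\\Y^\top&A'-E-x/n-\Gamma(x)\end{pmatrix}.
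\]
Here $Y_{ak}=\psi_a^\top\bx_k$ and $\Gamma_{kl}(x)=\bx_k^\top\mathsf R_x\bx_l/n$, and the bottom right $2r\times2r$ block $A'$ of $A$ has norm $O_\prec(r/\sqrt n)$.

\emph{The lower corner.} As functions of $A_N$, we have $|\mathsf R_0-\Re\mathsf R|\le C\Im\mathsf R$ and $\mathsf R_0^2\le C(n/K)\Im\mathsf R$. So Proposition \ref{prop:local} and Lemma \ref{lem:deloc} give
\[
\norm{\mathsf R_0}_F^2\le\frac{Cn^2}K,\qquad\norm{\dg\mathsf R_0}_1\le C\log n,\qquad p^\top\mathsf R_0p\prec\frac n{r_0},\qquad|\mathsf R_0p|^2\prec\frac{n^2}{r_0K}.
\]
Let $\Gamma_*=n^{-1}\Tr S_N\mathsf R_0$. By (P2) and \eqref{eq:frozen}, $\Gamma_{kl}(0)=\Gamma_*\delta_{kl}+O_\prec(K^{-1/2})$; for $k<l$ we use $\by_l^\top\mathsf R_0\bx_k\prec|\mathsf R_0\bx_k|$. Also $\norm{\Gamma(x)-\Gamma(0)}\le Cn^{-2}\sum_k|\mathsf R_0\bx_k|^2\prec r/K$. Hence, uniformly in $x$,
\[
\norm{T(x)-T_0(x;Y)}\ \prec\ r^{-3},\qquad T_0(x;Y)\ :=\ \begin{pmatrix}X-x&Y\\Y^\top&-E-\Gamma_*\end{pmatrix}.
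\]
The same holds for $A^0$, with a Gaussian matrix $Y^0$ in place of $Y$.

\emph{The coupling.} For the vectors of Lemma \ref{lem:deloc} we have $|\Pi v|^2\le2(K/n)\Im v^\top\mathsf Rv\prec r^{-92}$. Condition on an $\F_N$-history for which these bounds hold. By (P3) and \eqref{eq:frozen}, each $Y_{ak}$ is within $r^{-45}$ in $L^2$ of $\psi_a^\top\xi^{(k)}$, where $\xi^{(k)}$ is the vector $\xi$ of step $k$. The matrix $Y$ has $O(r^9)$ entries.

Let $f$ be a $1$-Lipschitz function of $Y$. Smoothing $f$ with a Gaussian of width $r^{-12}$ changes it by $O(r^{-7})$, and makes its second and third derivatives $O(r^{12})$ and $O(r^{24})$. We replace the variables $\xi_j^{(k)}$ one at a time, from the last to the first, by Gaussians of variance $s_N(j)$ that are independent given $\F_N$. The conditional means agree, and the conditional variances agree up to $2r^{-600}$. Each variable multiplies a vector of norm $|\Pi e_j|\le r^{-45}$, and $\sum_j|\Pi e_j|^2\le CK$. So the total error is $O(rK(r^{12-600}+r^{24-45}))$.

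Thus the conditional laws of $Y$ and $Y^0$ are at Wasserstein distance $O(r^{-7})$. We can therefore couple the matrices so that, with probability $1-o(1)$, both versions of $T(x)$ are within $\epsilon_0:=r^{-5/2}$ of $T_0(x):=T_0(x;Y^0)$ for all relevant $x$.

\emph{Counting.} There are $8r$ indices $a$ with $|X_a|\le Cr$. The corresponding $8r\times2r$ submatrix of $Y^0$ has independent Gaussian columns with covariance at least $cI$. So its least singular value is at least $c\sqrt r$ w.o.p.

If $(u,u')$ is a unit eigenvector of $T_0(x)$ with eigenvalue in $[-1,1]$, these $8r$ rows of the eigenvalue equation give $c\sqrt r|u'|\le Cr|u|$. Hence $|u|^2\ge c/r$. Each ordered eigenvalue of $T_0(x)$ is nonincreasing in $x$, with derivative $-|u|^2$ almost everywhere. It therefore lies in $[-\epsilon_0,\epsilon_0]$ on a set of $x$ of measure at most $Cr\epsilon_0$. Only $O(r)$ of the ordered eigenvalues can enter this interval, since $T_0(0)-X\oplus0$ has rank at most $4r$. So both traces are within $Cr^2\epsilon_0=Cr^{-1/2}$ of $-\int\varphi_\sharp'\,\nu(T_0)$.
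\end{proof}

\section{Local statistics of the surrogate}\label{sec:gauss}

Let $W$ be an independent GOE matrix with entry variances $(1+\delta_{ij})/n$. Put
\[
A^t\ :=\ A^0+\sqrt t\,W,\qquad S\ :=\ \operatorname{diag}(s^{\mathrm G})+t,\qquad0\le t\le t_*:=L^{1/20}/n.
\]
Adding the mean $p_N/\sqrt n$ to the last $2r$ rows and columns of $A^t$ is a change of rank two. The result satisfies (P1) and (P2), with the variances increased by $t$, in the filtration that also reveals $W$ row by row. Moreover $\norm{\sqrt t\,W}\le n^{-9/20}$ w.o.p., so $\gamma_\sharp$ and $\sigma_\sharp$ change by $O(n^{-1/20})$. Hence Proposition \ref{prop:local} holds for $A^t$ on $\Omega'$, with the same $\gamma_\sharp,\sigma_\sharp,g_\sharp$.

Split the last $2r$ indices into $I_1=\{N+1,\dots,N+r\}$ and $I_2=\{N+r+1,\dots,n\}$. Let $P$ be the coordinate projection onto $I_1$. The rows in $I_2$ will equidistribute the eigenvectors. The rows in $I_1$ will then imitate a GOE perturbation.

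\subsection{Equidistribution of eigenvectors}

Put $B=S^{-1/2}(A^t-E)S^{-1/2}$, and let $B'$ be $B$ with $I_2$ removed. Note that
\[
(B-w)^{-1}\ =\ S^{1/2}(A^t-E-wS)^{-1}S^{1/2}.
\]

\begin{lemma}\label{lem:cavity}
Let $|\Re w|\le n^{\delta-1}$ and $n^{\delta'}\le\ell:=n\Im w\le n^\delta$. Let $G$ be the resolvent at $w$ of $A^t-E$, $B$ or $B'$. For distinct indices $i,j>N$ of $G$,
\[
G_{ii}\ =\ g_\sharp+O_\prec(\ell^{-1/4}),\qquad G_{ij}\ \prec\ \ell^{-1/2}.
\]
\end{lemma}

\begin{proof}
Given $\F_N$, the off-diagonal part $a$ of row $i$ is Gaussian and independent of the resolvent $G^{(i)}$ of the minor without $i$. By Proposition \ref{prop:local}, the rank bound and concentration of quadratic forms, $a^\top G^{(i)}a=\sigma_\sharp+O_\prec(\ell^{-1/4})$. Now \eqref{eq:border} gives the first claim, and likewise $|G^{(i)}_{jj}|\le C$. For the second, $G_{ij}=-G_{ii}(G^{(i)}a)_j$, and $(G^{(i)}a)_j\prec n^{-1/2}|G^{(i)}e_j|\le C\ell^{-1/2}$ by \eqref{eq:ward}.
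\end{proof}

Define
\[
a_1=\frac{\Im\sigma_\sharp}{\Im\gamma_\sharp},\qquad a_2=\frac{\Im g_\sharp}{\Im\gamma_\sharp},\qquad D^{(1)}=\frac{(1-P)S}{a_1},\qquad D^{(2)}=\frac{nP}{ra_2}.
\]

\begin{lemma}[Equidistribution]\label{lem:que}
Let $Q$ be the spectral projection of $A^t$ onto $[E-L/n,E+L/n]$, and put $\Delta=\sum_{i=1}^2\norm{Q(D^{(i)}-1)Q}$. Then $\E[\one_{\Omega'}\Delta]\le L^{-1/9}$ for large $n$, uniformly in $t\le t_*$.
\end{lemma}

\begin{proof}
Let $(D,d)$ be either $(S^{-1},1/a_1)$ or $((n/r)P,a_2/a_1)$. For $w$ as in Lemma \ref{lem:cavity}, that lemma and Proposition \ref{prop:local} give
\begin{equation}\label{eq:Dlaw}
\frac1n\Im\Tr D(B'-w)^{-1}\ =\ d\,\Im\sigma_\sharp+O_\prec(\ell^{-1/4}).
\end{equation}
The same holds for $B$, and also for the pair $(D,d)=(I,1)$.

\emph{Rounding.} Round each eigenvalue of $B'$ to the nearest multiple of $L/n$, and let $P_j$ be the projection onto the resulting eigenspace with eigenvalue $jL/n$. We ignore those $j$ with $P_j=0$. Let $\bar B$ be $B$ with $B'$ replaced by its rounded version, so that $\norm{\bar B-B}\le L/n$. Put
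\[
d_j\ =\ \frac{\Tr DP_j}{\Tr P_j},\qquad\bar D\ =\ \sum_jd_jP_j.
\]
We integrate \eqref{eq:Dlaw} with $\ell=\sqrt L$ over a rounding interval. The upper bounds in \eqref{eq:Dlaw}, applied on dyadic scales, show that replacing the Poisson integral by the indicator of the interval makes a relative error $O(L^{-1/2}\log n)$. Therefore
\begin{equation}\label{eq:dj}
d_j\ =\ d+O_\prec(L^{-1/8})\qquad\text{for }|j|L\le n^\delta/2.
\end{equation}

\emph{Spreading.} Let $w=\ii L^3/n$ and $\bar G=(\bar B-w)^{-1}$. Let $\Pi$ be the spectral projection of $\bar B$ onto $[-L^3/n,L^3/n]$, so that $\Pi\le2(L^3/n)\Im\bar G$. We use an eigenbasis of $B'$. Given $\F_N$ and $B'$, the entries joining this basis to $I_2$ are independent Gaussians of variance $1/(n(1+t))$.

Since $L/n\ll\Im w$, the normalized trace of $\bar G$ is $\sigma_\sharp+o(1)$. The proof of Lemma \ref{lem:cavity} therefore applies to the indices in $I_2$, both for $\bar G$ and for the minor $\bar G^{(a)}$ without a basis vector $a$. It gives diagonal entries $g_\sharp+o(1)$ and off-diagonal entries $O_\prec(L^{-3/2})$. If $a$ lies in the range of $P_j$ and $y\in\R^{I_2}$ is its Gaussian row, then
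\[
\bar G_{aa}\ =\ \frac1{jL/n-w-y^\top\bar G^{(a)}y},\qquad y^\top\bar G^{(a)}y\ =\ \frac rn\big(g_\sharp+o(1)\big).
\]
Put $\pi_j=\Tr(P_j\Pi)/\Tr P_j$ and $J=\Im(B'-\ii r/n)^{-1}$. Since $L^3\ll r$, we obtain, w.o.p.,
\begin{equation}\label{eq:spread}
\sum_j\pi_jP_j\ \le\ \frac{CL^3}nJ,\qquad\sum_{i\in I_2}\Pi_{ii}\ \le\ \frac{CL^3r}n.
\end{equation}
By the second bound, the coordinates in $I_2$ are negligible below, and we restrict $D$ to the other coordinates.

\emph{Rotation.} Let $O$ act by independent Haar orthogonal matrices on the ranges of the $P_j$, and trivially on $I_2$. Given $\F_N$ and $B'$, conjugation by $O$ preserves the law of $\bar B$. It also leaves the $\pi_j$ unchanged. The diagonal blocks of $D-\bar D$ are traceless, so the contributions of different unordered pairs of blocks are uncorrelated. The second and fourth moments of Haar matrices then give, for fixed vectors $u,u'$,
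\[
\E_O\big(u^\top O^\top(D-\bar D)Ou'\big)^2\ \le\ C\sum_{j,j'}\norm{P_jDP_{j'}}_F^2\,\frac{|P_ju|^2\,|P_{j'}u'|^2}{\Tr P_j\,\Tr P_{j'}}.
\]
Summing over an orthonormal basis of the range of $\Pi$ and using \eqref{eq:spread}, we get
\[
\E_O\norm{\Pi O^\top(D-\bar D)O\Pi}_F^2\ \le\ \frac{CL^6}{n^2}\Tr DJDJ\ \prec\ \frac{L^6}r\ =\ L^{-2}.
\]
Here $\Tr DJDJ\prec n^2/r$ follows from \eqref{eq:ward} when $D=S^{-1}$, and from Lemma \ref{lem:cavity} when $D=(n/r)P$.

It remains to compare $\bar D$ with $d$. The blocks covered by \eqref{eq:dj} contribute $O_\prec(L^{-1/8})$ to $\norm{\Pi(\bar D-d)\Pi}$. On the other blocks, $J\le Crn^{-\delta}\Im(B'-\ii n^{\delta-1})^{-1}$. By \eqref{eq:spread} and \eqref{eq:Dlaw}, they contribute at most the sum of $\pi_j\Tr(D+d)P_j$ over those $j$, which is $O(L^3rn^{-\delta})$. Altogether,
\begin{equation}\label{eq:Pi}
\E\big[\one_{\Omega'}\norm{\Pi(D-d)\Pi}\big]\ \le\ n^{o(1)}L^{-1/8}.
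\end{equation}

\emph{Undoing the rounding.} Let $\psi$ be a unit vector in the range of $Q$, and let $u=S^{1/2}\psi$. Then $|\bar Bu|\le CL/n$. With $\eta=L^3/n$ we have $B^2+\eta^2\le C(\bar B^2+\eta^2)$, and hence $(1-\Pi)\bar B^{-2}\le C(B^2+\eta^2)^{-1}$. By \eqref{eq:Dlaw} for $B$,
\[
|D^{1/2}(1-\Pi)u|^2\ \le\ |\bar Bu|^2\,\Tr D(1-\Pi)\bar B^{-2}\ \le\ C/L,
\]
and the same holds with $I$ in place of $D$. Thus
\[
|u^\top(D-d)u|\ \le\ C\norm{\Pi(D-d)\Pi}+CL^{-1/2}.
\]
For $D=S^{-1}$ this compares $\psi^\top S\psi$ with $a_1$. For $D=(n/r)P$ it then compares $(n/r)\psi^\top P\psi$ with $a_2$. The lemma follows from \eqref{eq:Pi}.
\end{proof}

\subsection{Adding a small GOE matrix}

Define the bounded real numbers
\[
\theta'\ =\ \Re\Big(2\gamma_\sharp-\frac{\sigma_\sharp}{a_1}-\frac{g_\sharp}{a_2}\Big),\qquad\theta\ =\ \frac12\Big(\frac E{a_1}-\theta'\Big).
\]
Put $h(\lambda)=\varphi_\sharp(n(\lambda-E-\theta t))$ and $F_t=\exp(\ii\Tr h(A^t))$.

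\begin{prop}\label{prop:addGOE}
Uniformly in $\F_{n_1}$-measurable $\chi$ with $|\chi|\le\one_{\Omega'}$, we have $\E[\chi(F_{t_*}-F_0)]\to0$.
\end{prop}

\begin{proof}
Let $\lambda_j$ be the eigenvalues of $A^t$. In this proof, subscripts $j,k$ denote matrix elements in its eigenbasis. Put $h'_j=h'(\lambda_j)$, and let $h_{jk}$ be the divided difference of $h'$ at $\lambda_j,\lambda_k$. In a symmetric direction $X$, the first two derivatives of $F_t$ are
\[
\ii F_t\sum_jh_j'X_{jj}\qquad\text{and}\qquad F_t\Big(-\Big(\sum_jh_j'X_{jj}\Big)^2+\ii\sum_{j,k}h_{jk}X_{jk}^2\Big).
\]
Define
\[
\mathcal L(D,D')\ =\ -\frac2n\sum_{j,k}h'_jh'_kD_{jk}D'_{jk}+\frac\ii n\sum_{j,k}h_{jk}\big(D_{jj}D'_{kk}+D_{jk}D'_{jk}\big).
\]
Gaussian integration by parts in $W$ gives
\begin{equation}\label{eq:dt}
\frac d{dt}\E[\chi F_t]\ =\ \E\Big[\chi F_t\Big(\frac12\mathcal L(I,I)-\ii\theta\sum_jh'_j\Big)\Big].
\end{equation}
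Only $O_\prec(1)$ eigenvalues lie in the support of $h$. They are within $CL^{1/20}/n$ of $E$, and $\sum_j|h'_j|\prec n$.

\emph{Integration by parts in the rows $I_1$.} Let $X=PA^t(1-P)+(1-P)A^tP$. Its entries between $I_1$ and an index $i\notin I_1$ are independent Gaussians of variance $S_{ii}/n$. Write $S'=(1-P)S$. For an independent copy $\widetilde X$, averaging over $\widetilde X$ alone gives
\[
\E\widetilde X_{jj}\widetilde X_{kk}=\frac4nP_{jk}S'_{jk},\qquad\E\widetilde X_{jk}^2=\frac1n\big(P_{jj}S'_{kk}+P_{kk}S'_{jj}+2P_{jk}S'_{jk}\big).
\]
So integration by parts in $X$ yields
\[
\E\Big[\chi F_t\,\ii\sum_jh'_jX_{jj}\Big]\ =\ 2\,\E\big[\chi F_t\,\mathcal L(S',P)\big].
\]
By the eigenvalue equation, $X_{jj}=2\lambda_jP_{jj}-2(PA^tP)_{jj}$. This equals $2(E+O_\prec(n^{-1/3}))P_{jj}$ when $h_j'\ne0$. We apply the identity with $n\chi/(2ra_1a_2)$ in place of $\chi$ and use Lemma \ref{lem:que}:
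\begin{equation}\label{eq:stein}
\E\big[\chi F_t\,\mathcal L(D^{(1)},D^{(2)})\big]\ =\ \E\Big[\chi F_t\,\frac{\ii E}{a_1}\sum_jh'_j\Big]+O(nL^{-1/10}).
\end{equation}

\emph{Comparison of the two generators.} We claim that
\begin{equation}\label{eq:gen}
\mathcal L(D^{(1)},D^{(2)})-\mathcal L(I,I)\ =\ \ii\theta'\sum_jh'_j+O_\prec\big(n(\Delta+L^{-1/8})\big).
\end{equation}
Call $k$ \emph{near} if $|\lambda_k-E|\le L/n$, and \emph{far} otherwise. We have $|h_{jk}|\le Cn^2/(1+n|\lambda_j-\lambda_k|)$, and $h_{jk}$ vanishes unless $\lambda_j$ or $\lambda_k$ lies in the support of $h$. So the sum of $|h_{jk}|$ over near pairs is $O_\prec(n^2)$. Since $D^{(1)}$ is bounded, the near pairs contribute $O_\prec(n\Delta)$ to \eqref{eq:gen}.

The remaining pairs contribute $\ii\sum_jh'_j$ times
\begin{equation}\label{eq:far}
D^{(1)}_{jj}\Theta_j(D^{(2)})+D^{(2)}_{jj}\Theta_j(D^{(1)})-2\Theta_j(I)+\frac2n\sum_{k\text{ far}}\frac{D^{(1)}_{jk}D^{(2)}_{jk}}{\lambda_j-\lambda_k},
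\end{equation}
where $\Theta_j(D)=n^{-1}\sum_{k\text{ far}}D_{kk}/(\lambda_j-\lambda_k)$. Let $D$ be one of $I,D^{(1)},D^{(2)}$, and let $f_D$ be $\gamma_\sharp$, $\sigma_\sharp/a_1$ or $g_\sharp/a_2$ respectively. Put $z=E+\ii\sqrt L/n$. Proposition \ref{prop:local} and Lemma \ref{lem:cavity}, at heights $\sqrt L/n$ and $L/n$, give
\[
\frac1n\Tr D(A^t-z)^{-1}\ =\ f_D+O_\prec(L^{-1/8}),\qquad\sum_{k\text{ far}}\frac{D_{kk}}{(\lambda_k-E)^2}\ \le\ \frac{Cn^2}L.
\]
We have $\sum_k(D^{(1)}_{jk})^2\le C$ and $(D^{(2)}_{jk})^2\le D^{(2)}_{jj}D^{(2)}_{kk}$. So, by Cauchy--Schwarz, the last sum in \eqref{eq:far} is $O((1+\Delta)L^{-1/2})$.

For far $k$, the numbers $1/(\lambda_j-\lambda_k)$ and $-\Re(\lambda_k-z)^{-1}$ differ by at most $C(\sqrt L/n)(\lambda_k-E)^{-2}$. Also $n^{-1}\sum_{k\text{ near}}|\lambda_k-z|^{-1}\prec1$. Hence
\[
\Theta_j(D)\ =\ -\Re f_D+\frac1n\sum_{k\text{ near}}\Re\frac1{\lambda_k-z}+O_\prec(\Delta+L^{-1/8}),
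\]
and $\Theta_j(D^{(1)})\prec1$. The middle term does not depend on $D$, so it cancels in \eqref{eq:far}. Therefore \eqref{eq:far} equals $\theta'+O_\prec(\Delta+L^{-1/8})$, proving \eqref{eq:gen}.

By \eqref{eq:stein}, \eqref{eq:gen}, Lemma \ref{lem:que} and the choice of $\theta$, the derivative \eqref{eq:dt} is $O(nL^{-1/10})$. Its integral over $[0,t_*]$ is $O(L^{-1/20})$.
\end{proof}

\subsection{Conclusion of the proof}

\begin{prop}[Landon, Sosoe and Yau {\cite[Theorem 2.2]{LSY}}]\label{prop:LSY}
Fix $\delta'>0$, and let $n^{\delta'-1}\le\eta_*\le n^{-\delta'}$ and $\eta^*\le n^{-\delta'}$. Let $H$ be a deterministic real symmetric $n\times n$ matrix with $\norm H\le n^C$. Suppose that its Stieltjes transform $\gamma_H$ satisfies $c\le\Im\gamma_H(x+\ii\eta)\le C$ for $|x|\le\eta^*$ and $\eta_*\le\eta\le10$. Let $n^{\delta'}\eta_*\le t\le n^{-\delta'}(\eta^*)^2$ and $|x|\le\eta^*/2$. Let $u(z)$ be the unique solution of $u=\gamma_H(z+tu)$ in the upper half-plane, and put $\rho_t(x)=\pi^{-1}\Im u(x+\ii0)$. Then the correlation functions of the eigenvalues of $H+\sqrt t\,W$, centered at $x$ and multiplied by $n\rho_t(x)$, converge to those of $\Sine$ against smooth compactly supported test functions.
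\end{prop}

Since $\Sine$ is determined by its correlation functions, this implies convergence in distribution. We can now prove Theorem \ref{thm:main}.

\begin{proof}
Part (i) follows from Proposition \ref{prop:local}(a). For (ii), let $\chi$ be as in Proposition \ref{prop:addGOE}. The rank bound gives $\rho_n-\rho_\sharp=O(n^{-3/10})$, and only $O_\prec(1)$ eigenvalues lie within $C/n$ of $E$. So we may replace $\rho_n$ by $\rho_\sharp$. Propositions \ref{prop:replace} and \ref{prop:addGOE} then give
\[
\E\big[\chi e^{\ii\langle\Xi_n,\varphi\rangle}\big]\ =\ \E[\chi F_{t_*}]+o(1).
\]

Condition on $\F_N$ and $A^0$. We apply Proposition \ref{prop:LSY} with $H=A^0-E$, $\eta_*=L^{1/40}/n$, $\eta^*=n^{-1/5}$, $t=t_*$ and $x=\theta t_*$. Its hypotheses hold w.o.p.\ by Proposition \ref{prop:local}(a); for $\tau/2\le\eta\le10$ we use Harnack's inequality, with constants depending on $\tau$.

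By Proposition \ref{prop:local}(b), for all small $\eta>0$ the map $u\mapsto\gamma_H(x+\ii\eta+t_*u)$ sends the disc $|u-\gamma_\sharp|\le L^{-1/200}$ into itself. It has a fixed point there, so $\rho_{t_*}(x)=\rho_\sharp+o(1)$. Thus $\E[\chi F_{t_*}]=\E[\chi]\,\E e^{\ii\langle\Sine,\varphi\rangle}+o(1)$, uniformly in $\chi$. Since $\Omega_n\subset\Omega'$ up to a negligible set, this proves (ii).
\end{proof}

\section{Clique seeds and the B--A multigraph}

We prove Corollary \ref{cor:clique}.

\begin{proof}
Let $z=E+\ii\tau$, $v=V\dg G_n(z)$ and $g_j=-1/(z+v_j)$. The seed matrix has rank one, up to an error of norm $n^{-1/2}$. So Proposition \ref{prop:global} gives $\norm{\dg G_n(z)-g}_1=o(1)$ and $\norm{v-Vg}_\infty=o(1)$.

For small $\tau$ we have $\Im\gamma(z)\ge\pi\rho/2$ with probability $1-o(1)$. For new $j$ it follows that $\Im v_j\ge c$, and hence $|g_j|^2\le C\Im g_j$. Write $\beta=\beta_n(z)$. Then $n^{-1}\sum_{j>n_0}|g_j|\le C\sqrt\beta+o(1)$.

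We sum the identity $1+zg_j+g_jv_j=0$ over the seed and over the new vertices, and subtract. The terms joining the two sets cancel, and $V$ vanishes on the seed block. For $\beta\le1$ this leaves
\[
\frac zn\sum_{j\le n_0}g_j\ =\ 1-\frac{2n_0}n+O(\sqrt\beta)+o(1).
\]
If $E=0$, the left side has nonpositive real part, so $\sqrt\beta\ge c$. If $E\ne0$, dividing by $z$ gives $\pi\rho/2\le C(\tau+\sqrt\beta)+o(1)$. In both cases there is $\kappa>0$ such that $\P(\Omega_n)\to1$ for all small $\tau$. Letting $\tau\downarrow0$ in Theorem \ref{thm:main}(i) shows that $\rho_n\to\rho$ in probability. Part (ii) then gives the first claim.

The multigraph of \cite{MR} is scheme (II) with $m/n\in(0,1/2)$ fixed, the seed $K_{m+1}$, and $q_k(j)=d_j(k)/n$, where $d_j(k)\ge m$ is the degree. Its spectral distribution converges by \cite[Theorem 1.1 and Lemma 4.2]{MR}. The total degree is always at least $m^2$. So, while $d_j\le2D$, the increments of $d_j$ are dominated by independent binomial variables of mean at most $2D/m$.

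By Chernoff's bound, w.o.p.\ no degree doubles in fewer than $m/4$ steps, and so all degrees stay below $Cn$. A second application gives $d_j(l)-d_j(k)\le C(l-k)+\log^2n$ w.o.p. Hence the weights are bounded and satisfy \eqref{eq:H} with $\alpha=3/4$, w.o.p. At the first violation we keep the previous weights and give later vertices weight one. The modified process satisfies our assumptions and agrees with the original one w.o.p.
\end{proof}

\section{The threshold}\label{sec:sharp}

We prove Theorem \ref{thm:sharp}. The last vertex will remove one chosen eigenvalue from the local picture.

\begin{proof}
Take $n_0=\lfloor n/2\rfloor$, and let the graph at time $n-1$ be the Erd\H{o}s--R\'enyi graph $G(n-1,1/2)$, grown with constant weights $\log2$. We use two standard consequences of its local semicircle law \cite{EKYY1,TVW}. Unit eigenvectors of $A_{n-1}$ with eigenvalue in $[-1/2,1/2]$ have entries $O_\prec(n^{-1/2})$. For fixed $\tau$, the diagonal entries of $(A_{n-1}-\ii\tau)^{-1}$ converge uniformly, in probability, to the Stieltjes transform of the semicircle law on $[-1,1]$.

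By the rank bound, the second fact gives the claim about $\beta_n$, however the last vertex is attached. Proposition \ref{prop:local} and Theorem \ref{thm:main} apply to $A_{n-1}$. So $\rho_n\to2/\pi$, and the rescaled eigenvalues of $A_{n-1}$ converge to $\Sine$.

Let $X_a/n$ be the eigenvalues of $A_{n-1}$, ordered so that $|X_0|\le|X_1|\le\cdots$, with unit eigenvectors $\psi_a$. Put $\varepsilon=(1/2-\alpha)/2$. If $\norm{\psi_0}_\infty\le n^{\varepsilon-1/2}$, which holds with probability $1-o(1)$, join the last vertex to $j$ with probability $1/2+n^\varepsilon\psi_0(j)$. Otherwise keep the probability $1/2$. The weights change once, by $O(n^{-\alpha})$, so \eqref{eq:H} holds.

Let $Y_a=\psi_a^\top\bx_{n-1}$. Concentration of the degrees gives $|A_{n-1}\one-(\sqrt n/2)\one|\prec\sqrt n$. So $\psi_a^\top\one\prec1$ whenever $X_a\le n^{3/2}/4$. With probability $1-o(1)$ it follows that $Y_0\ge n^\varepsilon/2$, and that $Y_a\prec1$ for the other such $a$. Also $\sum_aY_a^2\le n$.

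An eigenvalue $x/n$ of $A$ that is not an eigenvalue of $A_{n-1}$ satisfies
\[
\frac xn+\sum_a\frac{Y_a^2}{X_a-x}\ =\ 0.
\]
Suppose that $|x|\le\log n$ and that $x$ is at distance at least $n^{-\varepsilon}$ from every $X_a$ with $a\ge1$. By the counting bounds after Proposition \ref{prop:local}, the terms with $a\ge1$ sum to $O_\prec(n^\varepsilon)$. With probability $1-o(1)$ we have $|X_0|\le\log n$, and then the term $a=0$ has modulus at least $n^{2\varepsilon}/(8\log n)$. So $x$ is not a solution. If $X_0/n$ is a simple eigenvalue of $A_{n-1}$, it is not an eigenvalue of $A$ either, because $Y_0\ne0$.

Hence, with probability $1-o(1)$, every eigenvalue of $nA$ has modulus at least $\min\{|X_1|,\log n\}-n^{-\varepsilon}$. The least modulus of a point of $\Xi_n$ therefore asymptotically dominates the second least modulus of a point of $\Sine$. The latter is almost surely strictly larger than the least one, so $\Xi_n$ does not converge to $\Sine$.
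\end{proof}

\section{AI statement}
This paper was written by an AI system. Its proofs have not been refereed or formally verified.

\end{document}
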